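\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,framed}
\newtheorem{Lmm}{Lemma}
\newtheorem{Thm}{Theorem}
\newtheorem{Dfn}{Definition}
\newtheorem{Crl}{Corollary}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\hit}{hit}
\DeclareMathOperator{\miss}{miss}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\rms}{rms}

\begin{document}

\title{Phase error correction with a short seed:\\
A coding theorem for explicit linear hash functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tsurumaru proved that the phase error correcting code of a linear universal$_2$ hash function from $n$ to $m$ bits fails with average probability at most $2^{m-H_{\min}}$.
We obtain the same bound, up to an additive $\varepsilon$, for explicit linear hash functions with a much shorter seed.
Given a lower bound $k\ge m$ on $H_{\min}$, the seed has $O(\log(n/\varepsilon)\log\frac{2k}{k-m+1})$ bits.
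Hence any fixed fraction (less than one) of the min-entropy can be extracted against quantum side information by a linear map specified by $O(\log(n/\varepsilon))$ bits.
The proof rests on a similar result for data compression with quantum side information.
The implied constants are large.
\end{abstract}

\section{Introduction}

The last step of quantum key distribution (QKD) is privacy amplification (PA), in which a partly secret $n$-bit string is shortened to an $m$-bit key by a random hash function.
Its security can be proved by the leftover hashing lemma (LHL) \cite{Renner} or by a virtual phase error correction (PEC) \cite{SP}.
Tsurumaru \cite{T1} connected the two by a coding theorem: the PEC code of a linear universal$_2$ hash function fails with average probability at most $2^{m-H_{\min}}$.

Linearity is what makes this code a Calderbank-Shor-Steane (CSS) code.
Universality determines the cost in public randomness, called the seed.
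Two kinds of linear functions are known to reduce this cost, when an extra error $\varepsilon$ is allowed:
\begin{itemize}
\item Relaxations of universal$_2$ functions.
These need $O(m+\log(n/\varepsilon))$ bits \cite{TSSR}, or about $\min(m,n-m)$ bits \cite{HT}.
The coding theorem was extended to them in \cite{T2}.
\item Trevisan's extractor.
It is secure against quantum side information \cite{DPVR}.
It uses $O(\log^2(n/\varepsilon))$ bits to extract a constant fraction of the min-entropy, and $O(\log^2(n/\varepsilon)\log m)$ bits to extract nearly all of it.
\end{itemize}

In this paper we remove a factor $\log(n/\varepsilon)$ from both of the latter bounds, for all entropies and all errors, while keeping the functions linear and surjective.
The failure probability is at most $2^{m-H_{\min}}+\varepsilon$.
For a constant fraction of the entropy the seed length is $O(\log(n/\varepsilon))$, which in general cannot be improved even by nonlinear functions against a classical adversary \cite{RT}.

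We first construct linear maps with a short seed that compress a string almost to its max-entropy, in the presence of quantum side information.
Then we use them twice: on the bit values, to condense Alice's string, and on the phase values, as the syndrome of the PEC.

Three remarks are in order.
The first concerns scope.
Our functions are a specific new family, and we claim nothing new about arbitrary universal$_2$ functions, for which sharp one-shot bounds were recently found \cite{RegT,RegC}.
The hash functions are computable in polynomial time, but the virtual decoder need not be.
The constants are far too large for practical use.

The second remark concerns other extractors with short seeds.
Without quantum side information, seed length $O(\log(n/\varepsilon))$ was achieved in \cite{GUV}, and the use of linear condensers as codes, and their duality with extractors for affine sources, appear in \cite{Cher}.
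With quantum side information, this seed length was obtained in \cite{BT} for entropy rates above $1/2$ and a restricted range of $\varepsilon$.
A general result was announced in \cite{CCVW} and later withdrawn.
Almost optimal constructions were given recently by Cheng and Wu \cite{CW}.
These quantum-proof constructions generate an internal seed from the source itself.
This step is not linear, so it does not give CSS codes, and we avoid it.

The third remark concerns borrowed ideas.
Shifting blocks against each other while keeping their internal order comes from the dimension expanders of Dvir and Shpilka \cite{DS}.
Lemma \ref{l:pin} is an entropic form of the advice-string condenser of \cite{TUZ}, based on the designs of \cite{NW}.
Splitting a state by entropy goes back to \cite{KR}, and our ``lists'' are projective versions of the tests behind the measured smooth entropies of \cite{RegT}.
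Repeated extraction is from \cite{WZ}.

\section{Review of Privacy Amplification}

\subsection{Definition}
All spaces are finite dimensional and logarithms are binary.
Alice holds $a\in\{0,1\}^n$ and Eve holds a system $E$, in a sub-normalized classical-quantum (cq) state $\rho_{AE}$ of trace $t>0$.
Alice announces a function $g:\{0,1\}^n\to\{0,1\}^m$ and keeps $K=g(a)$.

A random linear function $G$ has \emph{seed length} $d$ if it is determined by $d$ uniform bits.
It is \emph{explicit} if its matrix is computable from the seed in time polynomial in $n$ and $d$.
We use the standard conditional entropies \cite{Tom}
\begin{align*}
2^{-H_{\min}(A|E)}&=\min\{\Tr\sigma:\ \rho_{AE}\le \mathbb I\otimes\sigma\},\\
2^{H_{\max}(A|E)}&=\max_{\Tr\sigma=1}\|\sqrt{\rho_{AE}}\sqrt{\mathbb I\otimes\sigma}\|_1^2 .
\end{align*}

\subsection{Security criterion}
Let $\rho^{\rm ideal}=2^{-m}\mathbb I_K\otimes\rho_E$ and $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. Put
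\begin{align*}
d_1(g)&=\|\rho_{KE}-\rho^{\rm ideal}\|_1,\\
Q(g)&=t\,\bigl(1-F(\rho_{KE}/t,\rho^{\rm ideal}/t)^2\bigr).
\end{align*}
The key is $\varepsilon$-secret if $\E\, d_1(G)\le2\varepsilon$.
The Fuchs-van de Graaf inequalities give
\begin{equation}
Q(g)\le d_1(g)\le 2\sqrt{Q(g)}.\label{e:fvg}
\end{equation}

\subsection{Existing results}
Let $g$ be linear and surjective, and let $h$ be a check matrix for it, that is, an $(n-m)\times n$ matrix of full rank with $hg^T=0$.
The following scheme of \cite{T1} produces the same $\rho_{KE}$ as the actual PA.

\begin{oframed}
\noindent\underline{\bf Virtual PA scheme}

\smallskip
\noindent{\bf Initial state:} A purification of $\rho_{AE}$, with the ancilla $A'$ held by Alice.
\begin{enumerate}
\item Measure the syndrome $hX$, where $X$ is the value of $A$ in the phase basis.
\item Measure $A'$, depending on $g$ and the syndrome, and flip the phases of $A$ according to the result.
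\item Measure $g(a)$ in the bit basis.
\end{enumerate}
\end{oframed}

Let $P^{\rm ph}(g)$ be the total weight of the nonzero phases after step 2, for the best ancilla measurement.

\begin{Lmm}[{\cite[Appendix B]{T1}}]\label{l:T1}
For linear surjective $g$ we have $P^{\rm ph}(g)\le Q(g)$.
If $\Pr(G(a)=G(a'))\le 2^{-m}(1+\theta)$ for all $a\ne a'$, then $\E\, Q(G)\le 2^{m-H_{\min}(A|E)}+\theta$.
\end{Lmm}
The case $\theta=0$ is the coding theorem of \cite{T1}.
The term $\theta$ results from inserting the larger collision probability in the same calculation; see also \cite{T2}.

We use the following \emph{polynomial hash} (cf.\ \cite{TSSR}).
Write the input as $(a_1,a_2)$, where $a_1$ has $m$ bits, and regard $a_2$ as a polynomial over $\mathbb F_{2^w}$, with $w=m+\lceil\log(n/\theta)\rceil$.
Output $a_1$ plus the first $m$ bits of $v\,a_2(u)$, for uniform $u,v\in\mathbb F_{2^w}$.
This map is linear and surjective, satisfies the collision bound above, and has seed length $2w$.

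\begin{Lmm}[{Duality; \cite{Renes}, \cite[Theorem 1, Lemma 1, eq.\ (10)]{T2}}]\label{l:dual}
In the initial state of the virtual scheme, $H_{\max}(X|A')=n-H_{\min}(A|E)$.
If $X$ can be guessed from $hX$ and $A'$ with error weight $p$, then $d_1(g)\le4\sqrt p$.
\end{Lmm}

\section{Coding Theorem with a Short Seed}

\subsection{Main result}

\begin{Thm}[Coding theorem]\label{t:main}
Let $1\le m\le k\le n$ be integers and $0<\varepsilon\le1/2$.
There is an explicit random function $G:\{0,1\}^n\to\{0,1\}^m$, linear and surjective for every seed, with seed length
\[
O\Bigl(\log\frac n\varepsilon\cdot\log\frac{2k}{k-m+1}\Bigr),
\]
such that every sub-normalized cq state with $H_{\min}(A|E)\ge k$ satisfies
\begin{equation}
\E\,P^{\rm ph}(G)\le\E\, Q(G)\le 2^{m-H_{\min}(A|E)}+\varepsilon.\label{e:main}
\end{equation}
\end{Thm}
The proof is in appendix \ref{a:main}. Two cases are of particular interest.
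\begin{itemize}
\item If $m\le(1-\alpha)k$ for a constant $\alpha>0$, the seed length is $O(\log(n/\varepsilon))$.
\item If $k=m$, the seed length is $O(\log(n/\varepsilon)\log 2m)$.
Then (\ref{e:main}) holds for all states, since it is trivial when $H_{\min}<m$.
\end{itemize}

\begin{Crl}[LHL-like bound]\label{c:lhl}
In the setting of theorem \ref{t:main}, inequality (\ref{e:fvg}) gives
$\E\, d_1(G)\le2(2^{m-H_{\min}(A|E)}+\varepsilon)^{1/2}$.
\end{Crl}

An additive term is unavoidable with a seed of $d$ bits.
Indeed, Eve may know one output bit of one function, and then $H_{\min}=n-1$ but $\E\,P^{\rm ph}\ge2^{-d-1}$.
Moreover, suppose that $2\le m\le k\le n/2$, $n$ is large, and $2^{m-k}\le\varepsilon\le1/8$.
Then corollary \ref{c:lhl} and the lower bound for extractors \cite{RT} force $d=\Omega(\log(n/\varepsilon))$.
In this range the first case above is optimal up to a constant factor.

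\subsection{Reduction to data compression}
Theorem \ref{t:main} is derived from the following result.
It is a short-seed counterpart of the compression theorem of \cite{RR}, which uses universal$_2$ hashing.

\begin{Thm}[Linear compression]\label{t:comp}
Fix $\gamma>0$. For $1\le k\le n$ and $0<\varepsilon\le1/2$ there is an explicit random linear function $F$ on $n$ bits, with seed length $O(\log(n/\varepsilon))$ and output length $(1+\gamma)k+O(\log(n/\varepsilon))$, with the following property.
For every sub-normalized cq state with $H_{\max}(X|B)\le k$, the string $X$ can be guessed from $F$, $F(X)$ and $B$ with average error at most $\varepsilon$.
The implied constants depend only on $\gamma$, and the measurement may depend on the state.
\end{Thm}

The proof is in appendix \ref{a:comp}; we describe the idea here.
Cut the string into segments, shift them against each other, and read them in parallel.
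Each segment is still read in its own order, so a symbol that can be guessed from its predecessors remains guessable.
The shifts spread the other symbols evenly, and so each column can be compressed separately.

With quantum side information, ``being guessable'' is a projector, and the projectors of different segments do not commute.
We therefore never measure them jointly.
We show that the error vectors within one segment are nearly orthogonal, and we decode a column with a spectral projector of the \emph{average} of its projectors (lemma \ref{l:U}).
Iterating this compresses to $k$ times a power of $\log(n/\varepsilon)$.
A second use of shifts (lemma \ref{l:V}) removes that factor.

\section{Application to the Security Proof of QKD}

Consider the general QKD scheme of \cite[Section IV]{T1}, with a verification hash of $l$ bits.
Let $D_1$ be the $L_1$ distance between its final state and the ideal state.

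\begin{Crl}
Suppose that the sifted key satisfies $H^{\varepsilon'}_{\min}(A|E)\ge k$, with smoothing in the purified distance, and that PA uses the function of theorem \ref{t:main}. Then
\[
D_1\le 2^{1-l}+4\varepsilon'+2\sqrt{2^{m-k}+\varepsilon}.
\]
\end{Crl}
\begin{proof}
The bound $D_1\le\E\,d_1+2^{1-l}$ of \cite{T1} uses only the verification step.
The optimal smoothed state can be taken cq \cite{Tom}.
It is within $L_1$ distance $2\varepsilon'$ of the actual state, so passing to it changes $d_1$ by at most $4\varepsilon'$.
Now apply corollary \ref{c:lhl}.
\end{proof}
Since $G$ is linear and surjective, the virtual QKD schemes of \cite{T1} are defined for it without change.

\section{Conclusion}
The coding theorem of phase error correction holds, up to an additive $\varepsilon$, for an explicit ensemble of CSS codes with a short seed.
When the key length is a fixed fraction, less than one, of the guaranteed min-entropy, the ensemble has only ${\rm poly}(n/\varepsilon)$ members.
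We have not shown that the extra logarithmic factor for $m$ close to $k$ is necessary, and we have not optimized the constants.

\appendices

\section{Notation and Basic Facts}

\subsection{Notation}
We work with vectors $\phi=\sum_x|x\rangle|\phi_x\rangle_{BB'}$, where $B$ is the side information and $B'$ is inaccessible.
Unless stated otherwise, $\|\phi\|\le1$.
A \emph{variable} $Y$ is a function of $x$ with values in strings of $|Y|$ bits.
We put $\rho_{y,z}=\sum\Tr_{B'}|\phi_x\rangle\langle\phi_x|$, summed over $x$ with $Y=y$ and $Z=z$.
A family $T_{y,z}$ of operators on $B$ acts on $\phi$ as an operator controlled by $(Y,Z)$.
We write $[S\ge c]$ for a spectral projector, and $\rms\xi=(\E\,\xi^2)^{1/2}$.

\begin{Dfn}
A $\kappa$-list for $Y|Z$ is a family of projectors $\Pi_{y,z}$ on $B$ with $\sum_y\Pi_{y,z}\le2^\kappa$ for each $z$.
Over all $\kappa$-lists, let
\begin{align*}
\hit_\kappa(Y|Z)_\phi&=\max\|\Pi\phi\|,\\
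\miss_\kappa(Y|Z)_\phi&=\min\|(1-\Pi)\phi\|.
\end{align*}
\end{Dfn}

Let $\err(Y|Z)^2$ be the least error weight in guessing $Y$ from $ZB$.
The function $\hit$ is a seminorm of $\phi$, and $\miss$ and $\err$ are 1-Lipschitz.

Let $H(Y|Z)_\phi$ be $\|\phi\|^2$ times the von Neumann entropy of $Y$ given $ZB$ in the normalized cq state.
It is nonnegative, obeys the chain rule, and decreases under conditioning.
Finally, let
\[
M(Y|Z)_\phi=2^{H_{\max}(Y|ZB)/2}=\max\sum_{y,z}\|\sqrt{\sigma_z}\,\phi_{y,z}\|_1 .
\]
Here $\sum_z\Tr\sigma_z=1$, and $\phi_{y,z}$ is the $(y,z)$ component of $\phi$, viewed as a matrix with rows indexed by $B$.
This formula shows that $M$ is a seminorm.
It does not increase when $Y$ is replaced by a function of $Y$, or when a contraction controlled by $Z$ is applied.
By data processing, it does not increase under further conditioning.

Every statement below remains valid when one more variable is added to the conditioning of all terms.
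The proofs are the same, with all operators also controlled by that variable.

\subsection{Basic facts}
\begin{Lmm}\label{l:facts}
Let $0<\eta<1$, $s=2\log(1/\eta)$ and $T\ge0$. Omitted arguments are $(Y|Z)_\phi$.
\begin{itemize}
\item[(a)] If $S_{y,z}\ge0$ and $\sum_yS_{y,z}\le2^\kappa$, then $J=[S\ge\eta^2]$ is a $(\kappa+s)$-list, and $\|(1-J)O\|\le\eta$ whenever $OO^\dagger\le S$.
\item[(b)] For $\phi$ of any norm, $\miss_\kappa\le2^{-\kappa/2}M$. For a $\kappa$-list $\Pi$, $M_{\Pi\phi}\le2^{\kappa/2}\|\phi\|$.
\item[(c)] For each $h$ we can write $\phi=\phi^{\rm lo}+\phi^{\rm hi}$, both of norm at most one, with $M\le2^{h/2}$ on $\phi^{\rm lo}$, and $\hit_\kappa\le2^{(\kappa-h)/2}$ on $\phi^{\rm hi}$ for all $\kappa$.
\item[(d)] For $0\le\kappa\le|Y|$ and $u=(|Y|-\kappa)/2$,
\begin{align*}
H&\le\kappa+1+|Y|\miss_\kappa^2,\\
H&\le|Y|\,\|\phi\|^2-u\hit_\kappa^2+2^{1-u}.
\end{align*}
If $M\le2^{k/2}$, then $H\le(k+T)\|\phi\|^2+2^{-T}$.
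\item[(e)] For $\kappa\ge4$, $\miss_\kappa^2\le8H/\kappa$.
\item[(f)] If $Z$ is a function of $Y$, then
\begin{align*}
\miss_{\kappa-\kappa'+s}(Y|Z)&\le\miss_\kappa(Y)+\hit_{\kappa'}(Z)+\eta,\\
\hit_\kappa(Z)^2&\le\hit_{\kappa+\kappa'+s}(Y)\\
&\quad+\miss_{\kappa'}(Y|Z)+\eta .
\end{align*}
\item[(g)] We have $\hit_\kappa^2\le2^{\kappa-H_{\min}(Y|ZB)}$. Conversely, within distance $\hit_\kappa+\eta$ of $\phi$ there is a vector of norm at most one with $H_{\min}(Y|ZB)\ge\kappa-s-1$.
\item[(h)] For each integer $N\ge1$ there is a $(\kappa+N(s+1))$-list $\Pi$ such that $e=(1-\Pi)\phi$ has $\|e\|\le\miss_\kappa$ and $\hit_\kappa(Y|Z)_e\le\miss_\kappa/\sqrt N+3\sqrt\eta$.
\item[(i)] We have $\err^2\le H\le(|Y|+T)\err^2+2^{1-T}$. If $W$ is a random hash of $Y$ with collision probability at most $\delta$, then $\E\err(Y|WZ)^2\le2\miss_\kappa^2+2^{\kappa+2}\delta$.
\end{itemize}
\end{Lmm}

\begin{proof}
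Call $O_{y,z}$ a test of size $K$ if $0\le O_{y,z}\le1$ and $\sum_yO_{y,z}\le K$.
By semidefinite duality, the maximum of $\langle\phi,O\phi\rangle$ over such tests is
\begin{equation}
\min_{\tau_z\ge0}\ K\sum_z\Tr\tau_z+\sum_{y,z}\Tr(\rho_{y,z}-\tau_z)_+ .\label{e:sdp}
\end{equation}

(a) Use $J\le S/\eta^2$ and $(1-J)S(1-J)\le\eta^2$.

(b) The Powers-St{\o}rmer inequality gives $\Tr\rho-\Tr(\rho-\tau)_+\le\|\sqrt\rho\sqrt\tau\|_1$.
So by (\ref{e:sdp}), some test of size $K$ has $\langle\phi,(1-O)\phi\rangle\le\max_t(M\sqrt t-Kt)=M^2/4K$.
Take $K=2^{\kappa-1}$ and the list $[O\ge1/2]$.
The second claim follows from $\|\sqrt{\sigma_z}\Pi_{y,z}\phi_{y,z}\|_1\le\|\sqrt{\sigma_z}\Pi_{y,z}\|_2\|\phi_{y,z}\|_2$ and the Cauchy-Schwarz inequality.

(c) Let $\phi^{\rm lo}$ be the point of the convex set $\{M\le2^{h/2}\}$ nearest to $\phi$.
Then ${\rm Re}\langle\phi^{\rm hi},\chi-\phi^{\rm lo}\rangle\le0$ for all $\chi$ in this set.
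The choice $\chi=0$ bounds both norms.
The choice $\chi=2^{(h-\kappa)/2}\Pi\phi^{\rm hi}/\|\Pi\phi^{\rm hi}\|$, allowed by (b), bounds $\hit_\kappa$.

(d) Put $t=\|\phi\|^2$ and $p=\hit_\kappa^2=t-\miss_\kappa^2$.
Apply data processing to $-H=D(\rho_{YZB}\|\mathbb I\otimes\rho_{ZB})$, with the measurement $\{\Pi,1-\Pi\}$.
This gives $H\le p\kappa+(t-p)|Y|+t\,h_2(p/t)$, where $h_2$ is the binary entropy.
Now use $h_2\le1$, or $h_2(x)\le ux+2^{1-u}$.
The last claim follows from $H\le t\log(M^2/t)$ and $t\log(1/t)\le Tt+2^{-T}$.

(e) This is a Goldreich-Levin argument \cite{GL}.
Let $j=\lfloor\kappa\rfloor-1\ge\kappa/2$, and apply the chain rule to $j$ random parities of $Y$.
It gives a linear function $W$ of $Y$, of fewer than $j$ bits, with $\E_vH(v\cdot Y|WZ)\le H/j$.
Let $O_{v,w,z}$ be the $\pm1$ observable that best guesses $v\cdot Y$, and put
\[
D_{y,z}=\E_v(-1)^{v\cdot y}O_{v,W(y),z}.
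\]
Parseval's identity gives $\sum_yD_{y,z}^2\le2^{j-1}$.
The first inequality of (i) gives $\langle\phi,(1-D)\phi\rangle\le2H/j$.
The projector $\Pi=[D\ge1/2]$ satisfies $\Pi\le4D^2$ and $1-\Pi\le2(1-D)$, which proves the claim.

(f) Let $\Pi$ be an optimal $\kappa$-list for $Y$, and let $P_z$ project onto the eigenvalues of $\sum_{y:Z(y)=z}\Pi_y$ above $2^{\kappa-\kappa'}$.
Then $P$ is a $\kappa'$-list for $Z$.
Applying (a) to $(1-P)\Pi(1-P)$ gives
\begin{equation}
\miss_{\kappa-\kappa'+s}(Y|Z)\le\miss_\kappa(Y)+\|P\phi\|+\eta,\label{e:cut}
\end{equation}
and hence the first claim.
For the second, take optimal lists $P$ for $Z$ and $\Pi$ for $Y|Z$.
Applying (a) to $P\Pi P$ gives a $(\kappa+\kappa'+s)$-list $J$ for $Y$ with $\|(1-J)P\phi\|\le\miss_{\kappa'}(Y|Z)+\eta$.
Finally, $\langle\phi,P\phi\rangle\le\|J\phi\|+\|(1-J)P\phi\|$.

(g) The first claim follows from the definitions.
Every test satisfies $O\le[O\ge\eta^2]+\eta^2$.
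So for $K=2^{\kappa-s}$, the value of (\ref{e:sdp}) is at most $\hit_\kappa^2+\eta^2\le2$.
Take the optimal $\tau$ and put $\Delta=(\rho-\tau)_+$.
Apply the contraction $O=\tau^{1/2}(\tau+\Delta)^{-1/2}$ of \cite{DR}.
Then $O\rho O^\dagger\le\tau$, and
\[
\|(1-O)\phi\|^2\le\sum\|\sqrt{\tau+\Delta}-\sqrt\tau\|_2^2\le\sum\Tr\Delta .
\]

(h) Put $\kappa_i=\kappa+i(s+1)$.
For some $0\le i<N$ we have $\miss_{\kappa_i}^2-\miss_{\kappa_{i+1}}^2\le\miss_\kappa^2/N$.
Let $\Pi$ be an optimal $\kappa_i$-list.
Given a $\kappa$-list $\Pi'$, apply (a) to $\Pi+\Pi'$ to get a $\kappa_{i+1}$-list $J$.
Then $\|(1-J)e\|\ge\miss_{\kappa_{i+1}}-\eta$, so $\|Je\|^2\le\miss_\kappa^2/N+2\eta$.
Also $\|\Pi'e\|\le\|Je\|+\eta$.

(i) These follow from $H_{\min}\le H$ for normalized states, Fano's inequality, and the Hayashi-Nagaoka inequality \cite{HN} applied to the projectors of an optimal list.
\end{proof}

\begin{Lmm}\label{l:word}
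Let $\Pi_j$ be a $\kappa$-list for $Y_j|Z$, for $1\le j\le q$, and let $A=q^{-1}\sum_j\Pi_j$.
Let $W=\Pi_{j_p}\cdots\Pi_{j_1}$.
Then $A^{2p}\le\E\,W^\dagger W$ for independent uniform indices.
If exactly $c$ distinct indices occur in $W$, the sum of $W^\dagger W$ over the values of those $c$ variables is at most $2^{c\kappa}$.
\end{Lmm}
\begin{proof}
We have $A^p=\E W$ and $(\E W)^\dagger\E W\le\E\,W^\dagger W$.
For the second claim, remove the innermost projector of $W^\dagger W$ repeatedly.
If its index occurs earlier in the word, bound it by one.
Otherwise sum over its variable, which costs a factor $2^\kappa$.
\end{proof}

\subsection{Designs and shifts}
\emph{Designs} \cite{NW}.
For constant $\alpha>0$ and $N\le2^t$ there are $t$-subsets $S_1,\dots,S_N$ of a set of size $O(t)$, with pairwise intersections at most $\alpha t$.
They are the graphs of words of length $t$ over $2^{\lceil2/\alpha\rceil}$ letters, chosen greedily in time $2^{O(t)}$.

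\emph{Shifts} (cf.\ \cite{AR}).
Given $L$ and $r$, there is a multiset $\nu\subset\{0,\dots,L-1\}$ of size $O(r^2\log 2L)$ with the following property.
Every character of $\mathbb Z_{2L}$, and hence of $\mathbb Z_L$, has the same mean on $\nu$ as on $\{0,\dots,L-1\}$, up to $1/r$.
This follows from Hoeffding's inequality, and the method of conditional expectations finds $\nu$ in polynomial time.
We take $|\nu|\ge r$ to be a power of two.
By \emph{random shifts} we mean pairwise independent samples $s_1,\dots,s_r$ from $\nu$.
They cost $O(\log r+\log\log 4L)$ bits.

\begin{Lmm}\label{l:pin}
Fix $\alpha>0$, and let $N\le q$ be powers of two.
With $O(\log q)$ random bits one can choose a set $I$ of at most $Nq^\alpha$ indices such that, for all variables $Y_1,\dots,Y_q$,
\[
\E_I\,\frac1q\sum_vH(Y_v|Y_I)\le H(Y_1\cdots Y_q)/N .
\]
\end{Lmm}
\begin{proof}
Take a design with $t=\log q$, a uniform bit string $u$ on its ground set, and a uniform $i\le N$.
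Put $v_j=u|_{S_j}$.
Let $I$ consist of all values that the $v_j$ with $j<i$ take when $u|_{S_i}$ is varied.
Then $v_i$ is uniform and independent of $I$.
So the left side is at most $\E\,H(Y_{v_i}|Y_{v_1}\cdots Y_{v_{i-1}})$, and the chain rule finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{t:comp}}\label{a:comp}

We divide the proof into four lemmas.
Throughout, $R$ is a sufficiently large power of two, $\lambda$ is a sufficiently large integer, and $X$ is a variable of $n$ bits.
All maps are explicit and linear, and strings are padded with zeros where needed.

\begin{Lmm}\label{l:U}
Let $k\ge1$ and $n\ge R^{140}k$.
There is a random map $F$ to at most $n/R$ bits, with seed length $O(\log R+\log\log n)$, such that $M(X)\le2^{k/2}$ implies
\[
\E\,H(X|F(X))\le H(X)/R+n2^{-R}.
\]
\end{Lmm}

\begin{Lmm}\label{l:L}
Let $k\ge1$ and $n\le2^\lambda$.
There is a random map $F$ to at most $\min(n,k\lambda^{281})$ bits, with seed length $O(\lambda)$, such that $M(X)\le2^{k/2}$ implies $\E\,H(X|F(X))\le2^{-\lambda}$.
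\end{Lmm}

\begin{Lmm}\label{l:V}
Let $n/\ell\ge R^{50}$.
There is a random map $X\mapsto Z$ to $\ell$ bits, with seed length $O(\log(n/\ell)+\log\log n)$, such that for $1/\ell\le\gamma<1$ and $\zeta=\hit_{n/R}(X)$,
\[
\E\hit_{(1-\gamma)\ell}(Z)^2=O\bigl((\sqrt\zeta+1/R)/\gamma+2^{-\gamma\ell/2}\bigr).
\]
\end{Lmm}

\begin{Lmm}\label{l:step}
Fix $0<\gamma<1/2$. There are constants $c,C>0$ such that the following holds.
Let $\Delta\le2^\lambda$, $n\le\lambda^{600}\Delta$, $\ell\ge C\log\lambda$, and $\Delta/\lambda\le\ell\le\Delta/\sqrt\lambda$.
There is a random map $X\mapsto Z$ to $\ell$ bits, with seed length $O(\log\lambda)$, such that for $\Delta\le\Delta'\le4\Delta$, the bound $M(X)\le2^{\Delta'/2}$ implies
\[
\rms\miss_{\Delta'-(1-\gamma)\ell}(X|Z)\le\lambda^{-c}.
\]
\end{Lmm}

Below, the letters (a)--(i) refer to lemma \ref{l:facts}.

\subsection{Proof of lemma \ref{l:U}}

\subsubsection{Construction}
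Put $\theta=R^{-4}$, $r=R^{32}$, $b=R^{70}$, $\kappa=\theta b$, $w=16\theta rb$, and $L=\lceil n/rb\rceil\ge R^{38}k$.
Cut $X$ into segments $X^1,\dots,X^r$.
Each segment consists of $L$ symbols $X^j_0,\dots,X^j_{L-1}$ of $b$ bits.

Choose a set $I$ of segments by lemma \ref{l:pin}, with $\alpha=1/2$ and $N=R^{14}$.
Choose random shifts, and form the columns
\[
G_i=(X^1_{i-s_1},\dots,X^r_{i-s_r}),\qquad0\le i<2L,
\]
where symbols with an index out of range are zero.

Regard a column $G$ as a polynomial over the field with $4rb$ elements.
For a pair $v=(u,u')$ of field elements, let $y_v(G)$ be the binary inner product of $u'$ and $G(u)$.
There are $16R^{204}$ pairs, and a nonzero $G$ has $y_v(G)=0$ for at most a fraction $5/8<2^{-1/2}$ of them.
Choose a set $I'$ of pairs by lemma \ref{l:pin}, with $\alpha=1/220$ and $N=2Rw$.

The output consists of $X^I$ and all the $y_{I'}(G_i)$.
Since $|I|\le r/R^2$ and $|I'|\le32rb/R^2$, its length is at most $65rLb/R^2\le n/R$.

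\subsubsection{Error vectors of one segment}
Fix $I$ and $j$, and put $\eta=2^{-4R}$.
All quantities in this step and the next are conditioned on $X^I$. Let
\[
p_a=8H(X^j_a|X^j_{<a})/\kappa,\qquad P_j=\sum_ap_a=8H(X^j)/\kappa .
\]
Apply (e), and (h) with $N=r^2$.
We obtain $2\kappa$-lists $\Pi_{j,a}$ for $X^j_a|X^j_{<a}$, whose error vectors $e_a=e_{j,a}=(1-\Pi_{j,a})\phi$ satisfy
\[
\|e_a\|^2\le p_a,\quad\hit_\kappa(X^j_a|X^j_{<a})_{e_a}\le\sqrt{p_a}/r+3\sqrt\eta .
\]

The operator $1-\Pi_{j,a}$ is controlled by $X^j_{\le a}$.
Hence $M(X^j_{>a}|X^j_{\le a})\le2^{k/2}$ holds on $e_a$ as well.
By (d), the chain rule and (e),
\begin{align*}
\sum_{a'>a}\miss_\kappa(X^j_{a'}|X^j_{<a'})^2_{e_a}
&\le8\bigl((k+4R)p_a+\eta\bigr)/\kappa\\
&\le Lp_a/r^2+\eta .
\end{align*}
For $a<a'$, inserting the list at position $a'$ that is optimal for $e_a$ gives
\begin{align*}
|\langle e_a,e_{a'}\rangle|\le{}&\miss_\kappa(X^j_{a'}|X^j_{<a'})_{e_a}\|e_{a'}\|\\
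&+\|e_a\|\hit_\kappa(X^j_{a'}|X^j_{<a'})_{e_{a'}} .
\end{align*}
By the Cauchy-Schwarz inequality, each of the two terms sums over $a<a'$ to at most $LP_j/r+O(L^2\sqrt\eta)$.
Since $L\ge r$, we conclude that
\begin{equation}
\sum_{a,a'}|\langle e_a,e_{a'}\rangle|\le5LP_j/r+O(L^2\sqrt\eta).\label{e:orth}
\end{equation}

Extend $a\mapsto e_{j,a}$ by zero to a function $e_j$ on $\mathbb Z_{2L}$.
Let $U$ be the uniform distribution on $\{0,\dots,L-1\}$.
By (\ref{e:orth}), the convolution $U*e_j$ has squared $\ell_2$ norm at most $10P_j/r+O(L\sqrt\eta)$.
By Parseval's identity, $\|(\nu-U)*e_j\|^2\le P_j/r^2$.
So $\|\nu*e_j\|^2\le22P_j/r+O(L\sqrt\eta)$.
Pairwise independence of the shifts now gives
\begin{align}
\E\sum_i\Bigl\|\sum_je_{j,i-s_j}\Bigr\|^2
&\le\sum_jP_j+r\sum_j\|\nu*e_j\|^2\nonumber\\
&\le23\sum_jP_j+O(r^2L\sqrt\eta).\label{e:var}
\end{align}

\subsubsection{A list for one column}
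Fix the shifts and $i$.
The earlier columns $G_{<i}$ contain all predecessors of the symbols of $G_i$.
So each $\Pi_{j,i-s_j}$ is a $2\kappa$-list for its symbol given $G_{<i}$.
For an index out of range we use the list that accepts only zero.
Let $A$ be the average of these $r$ projectors.

Apply lemma \ref{l:word} with $p=rb$.
A symbol whose index does not occur in the word contributes a factor $2^b$.
A given set of $c$ indices is absent with probability at most $e^{-cb}$. Thus
\[
\sum_{\text{values of }G_i}A^{2p}\le2^{2\kappa r}\bigl(1+(2/e)^b\bigr)^r\le2^{3\theta rb}.
\]
The projector $J=[A\ge1-\theta]$ satisfies $J\le2^{4\theta rb}A^{2p}$.
It is therefore a $7\theta rb$-list for $G_i|G_{<i}$, and
\begin{equation}
f_i:=\|(1-J)\phi\|^2\le\frac{\|(1-A)\phi\|^2}{\theta^2}=\frac{\|\sum_je_{j,i-s_j}\|^2}{\theta^2r^2}.\label{e:fi}
\end{equation}

For the analysis only, let $W$ consist of $w$ bits $y_v(G_i)$ with independent uniform $v$.
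Its collision probability is at most $2^{-8\theta rb}$. So (i) gives
\[
\E_WH(G_i|WG_{<i})\le4rbf_i+O(rb\,2^{-\theta rb}).
\]
By subadditivity and lemma \ref{l:pin},
\[
\E\,H(W|y_{I'}(G_i),G_{<i})\le H(G_i|G_{<i})/2R .
\]
The sum of these two bounds is an upper bound on $\E\,H(G_i|y_{I'}(G_i),G_{<i})$.

\subsubsection{Summation}
Lemma \ref{l:pin} gives $\E_I\sum_jP_j\le8rH(X)/(\kappa R^{14})$.
Sum over $i$, and use (\ref{e:var}) and (\ref{e:fi}). We find
\[
\E\,H(X|F(X))\le\Bigl(\frac1{2R}+\frac{736}{\theta^3R^{14}}\Bigr)H(X)+O(nR^82^{-2R}).
\]
Since $\theta^3R^{14}=R^2$, this proves the lemma.

\subsection{Proof of lemma \ref{l:L}}
Take $R\in[\lambda^2,2\lambda^2)$.
Put $n_0=n$ and $n_{j+1}=\lfloor n_j/\lambda\rfloor$, and let $J$ be the first index with $n_J<R^{140}k$.
Then $J=O(\lambda/\log\lambda)$.
For $j<J$, let $F^j_u$ be the map of lemma \ref{l:U} on $n_j$ bits, with seed $u$.

Draw independent seeds $u_1,\dots,u_T$ of $O(\log\lambda)$ bits each, where $T\le\lambda$ is chosen below.
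Let $Y_{0,t}=X$, let $Y_{j+1,0}$ be empty, and put
\[
Y_{j+1,t}=\bigl(Y_{j+1,t-1},\,F^j_{u_t}(Y_{j,t-1})\bigr).
\]
Thus all levels share the seed $u_t$, and $|Y_{j,t}|\le n_j$.

Let $E_{j,t}=\E\,H(X|Y_{j,t})$.
Apply lemma \ref{l:U} to $Y_{j,t-1}$, conditioned on $Y_{j+1,t-1}$. Both are functions of $X$ that do not depend on $u_t$. This gives
\[
E_{j+1,t}\le E_{j,t-1}+E_{j+1,t-1}/R+n2^{-R}.
\]
By induction, $E_{j,t}\le n3^t(R^{j-t}+2^{-R})$.
So $E_{J,T}\le2^{-\lambda}$ for a suitable $T=O(\lambda/\log\lambda)$, and we output $Y_{J,T}$.

\subsection{Proof of lemma \ref{l:V}}

\subsubsection{Construction}
Put $t=8\lceil\log(n/\ell)\rceil$, $q=2^t$, $r=R^6$, $L=R^6\ell$, $b=tR^7$ and $D=\lceil n/Lb\rceil$.
Regard $X$ as a polynomial of degree less than $D$ with coefficients in $\mathbb F_q^{Lb/t}$.
Take a design with $\alpha=1/16$ and a uniform string $u$ on its ground set.
Define segments $X^j=X(u|_{S_j})$ for $j\le r$, each made of $L$ symbols of $b$ bits.

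Choose random shifts, and put $G_i=(X^j_{i+s_j\bmod L})_{j\le r}$.
Cut $\{0,\dots,L-1\}$ into $R^6$ intervals of length $\ell$, and choose one uniformly.
For each $i$ in it, output a one-bit polynomial hash $Z_i$ of $G_i$, with $\theta=R^{-2}$ and a common seed.
We write $G_{<i}$ for the earlier columns of the same interval.

\subsubsection{Each segment has entropy given the others}
Let $X^{-j}$ denote the other segments, and put $\kappa=Lb/8R$. We claim that
\begin{equation}
\rms\hit_\kappa(X^j|X^{-j})\le\zeta+2R^{-4}.\label{e:seg}
\end{equation}
Fix $u$ outside $S_j$.
Let $V$ be the table of all values that the other segments take as $u|_{S_j}$ varies.
Its length is at most $r2^{t/16}Lb\le n/4R$.
For each value $y$ of $u|_{S_j}$, the optimal list in (\ref{e:seg}) is a $\kappa$-list for $X(y)|V$.
Let $A$ be the average of these $q$ lists. We must bound $\langle\phi,A\phi\rangle$.

Apply lemma \ref{l:word} with $p=2D$.
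A word has fewer than $D$ distinct indices with probability at most $\beta=(D^2/q)^D$.
Cut every other word just after its $D$th distinct index first appears; this only increases $W^\dagger W$.
Any $D$ evaluations determine $X$. Therefore
\[
A^{4D}\le\beta+S,\qquad S\ge0,\quad\sum_xS_x\le2^{|V|+\kappa D}\le2^{n/2R},
\]
where $x$ runs over the values of $X$.
As $\log(1/\beta)\le tD\le2n/R^7$, the projector $J=[S\ge\beta]$ is an $(n/R)$-list for $X$.

Let $P=[A\ge R^{-8}]$. Then $P\le R^{32D}A^{4D}$, so
\[
\|P(1-J)\|^2\le2\beta R^{32D}\le R^{-16}.
\]
Hence $\langle\phi,A\phi\rangle\le R^{-8}+(\zeta+R^{-8})^2$, which gives (\ref{e:seg}).

\subsubsection{Most columns have entropy}
Fix $u$. Let $i\in\mathbb Z_L$ be uniform and let the shifts be random.
Let $\Pi$ be an optimal $R$-list for $G_i|G_{<i}$, and put
\begin{gather*}
\xi=\Pi\phi,\qquad v=\E\,\xi,\qquad a_j=i+s_j\bmod L,\\
v_{j,a}=\E[\xi\,|\,a_j=a],\qquad\sigma_j^2=\E\|v_{j,a_j}-v\|^2 .
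\end{gather*}
The vectors $f_j=v_{j,a_j}-v$ have mean zero.
By the choice of $\nu$, $|\E\langle f_j,f_{j'}\rangle|\le\sigma_j\sigma_{j'}/r^2$ for $j\ne j'$. So
\[
\sum_j\sigma_j^2=\E\Bigl\langle\xi,\sum_jf_j\Bigr\rangle\le\Bigl(2\sum_j\sigma_j^2\Bigr)^{1/2},
\]
that is, $\sum_j\sigma_j^2\le2$.

If $a_j=a\ge\ell$, the earlier columns meet segment $j$ only in $X^j_{<a}$.
Then $\Pi$ is an $R$-list for $X^j_a|X^j_{<a}X^{-j}$.
Apply (a), with $\eta=R^{-3}$, to the conditional average of these lists.
It gives an $(R+6\log R)$-list that misses $v$ by at most $\|v_{j,a}-v\|+R^{-3}$.
Use (d) for $a\ge\ell$, and the trivial bound $b$ for $a<\ell$. The chain rule yields
\[
H(X^j|X^{-j})_v\le Lb\,(5R^{-6}+2\sigma_j^2).
\]
By (e), the average over $j$ of $\miss_\kappa(X^j|X^{-j})_v^2$ is at most $576R^{-5}$.
For each $j$ we also have
\[
\E\|\xi\|^2=\langle\phi,v\rangle\le\hit_\kappa(X^j|X^{-j})_\phi+\miss_\kappa(X^j|X^{-j})_v .
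\]
Averaging over $j$ and $u$, and using (\ref{e:seg}), we obtain
\[
\E\hit_R(G_i|G_{<i})^2\le\zeta+R^{-2}.
\]

\subsubsection{The output}
Apply (g) with $\eta=1/R$, then lemma \ref{l:T1} and (\ref{e:fvg}).
On average, the bit $Z_i$ has $d_1=O(\sqrt\zeta+1/R)$ given $G_{<i}B$.
A bit has entropy at least $\|\phi\|^2-2d_1$. Hence
\[
\E\,H(Z)\ge\ell\|\phi\|^2-O\bigl(\ell(\sqrt\zeta+1/R)\bigr).
\]
The second inequality of (d) completes the proof.

\subsection{Proof of lemma \ref{l:step}}
Take $R$ within a factor two of $\lambda^{1/15000}$, and put $\eta=1/R$, $s=2\log R$.
Apply lemma \ref{l:U} with $k=5\Delta$ and independent seeds, until the length is at most $n'=\lceil5\Delta R^{140}\rceil$.
This takes $O(1)$ applications.
Pad the result $V$ to $n'$ bits.
Then apply lemma \ref{l:V} to $V$, with $R^{141}$ in place of $R$, to get $Z$.
This is allowed because $n'/\ell\ge\sqrt\lambda\ge R^{7050}$.

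Split $\phi$ by (c), for the variable $X$ and $h=\Delta/2$.
Until the last paragraph, all quantities refer to $\phi^{\rm hi}$.
The triangle inequality gives $M(X)\le2^{\Delta'/2+1}\le2^{5\Delta/2}$, and so $H(X)\le5\Delta+1$.
By lemma \ref{l:U}, $\E\,H(X|V)=O(\Delta/R)$.
By (e), $\E\miss_{\Delta/8}(X|V)^2=O(1/R)$.
Since $\hit_{\Delta/4+s}(X)\le\eta$, the second inequality of (f) gives
\[
\E\hit_{\Delta/8}(V)^2=O(R^{-1/2}).
\]
As $n'/R^{141}\le\Delta/8$, lemma \ref{l:V} gives $\E\hit_{(1-\gamma/2)\ell}(Z)^2=O(R^{-1/8})$, provided $C$ is large.

By (b), $\miss_{\Delta'+2+s}(X)\le\eta$.
Put $\kappa=\Delta'+2+2s-(1-\gamma/2)\ell$.
The first inequality of (f) provides a $\kappa$-list $\Pi$ for $X|Z$ with $\rms\|(1-\Pi)\phi^{\rm hi}\|=O(R^{-1/16})$.

The vector $\phi^{\rm lo}+\Pi\phi^{\rm hi}$ has $M(X|Z)\le2^{\kappa/2+1}$.
By (b), its $\miss_{\Delta'-(1-\gamma)\ell}(X|Z)$ is at most $2^{2+s-\gamma\ell/4}\le\eta$.
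Its distance from $\phi$ is $\|(1-\Pi)\phi^{\rm hi}\|$, and the lemma follows.

\subsection{Completion of the proof}
We may assume $\gamma<1/2$.
Let $\lambda$ be a large constant multiple of $\log(n/\varepsilon)$.
It suffices to achieve error $n\,2^{-\Omega(\lambda)}$ with output length $(1+O(\gamma))k+O(\lambda)$.
Let $C'$ be a large constant, chosen last.

If $k=O(\lambda)$, a polynomial hash to $k+O(\lambda)$ bits suffices, by (b) and (i).
(If this exceeds $n$, use the identity.)
So let $k>C'\lambda$.
First replace $X$ by the output $Y$ of lemma \ref{l:L}.
Then $M(Y)\le2^{k/2}$.
By (i) and $H(X|\cdot)\le H(X|Y)+H(Y|\cdot)$, it remains to compress $Y$.

\subsubsection{Schedule}
Put $\delta=\lambda^{-c}$, $\sigma=2\log(2/\delta)$ and $f=\lceil2\lambda/(c\log\lambda)\rceil$. Note that $f\sigma=O(\lambda)$.
Let $D_i=2^{-i}k$, and let $I=O(\log\lambda)$ be the first index with $D_I\le\max(C'\lambda,k/\lambda^{283})$.
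For $0\le i<I$ put
\[
N_i=\Bigl\lceil\frac f{\gamma(i+1)^2}\Bigr\rceil,\qquad
\ell_i=\Bigl\lceil\frac{D_{i+1}}{(1-\gamma)N_i}\Bigr\rceil .
\]
Phase $i$ descends from $D_i$ to $D_{i+1}$ in $N_i$ equal steps.
This defines levels $k=\Delta_0>\dots>\Delta_N=D_I$, where $N=\sum_iN_i=O(f)$.
Lemma \ref{l:step} applies to $Y$ with $\Delta=D_{i+1}$ and $\ell=\ell_i$; we call this the map of phase $i$.
For large $C'$ we also have $D_i+f\sigma\le4D_{i+1}$.

We use $N+f$ time slots, each with a fresh seed of $O(\log\lambda)$ bits.
The map of phase $i$ is applied to $Y$ in the $N_i+f$ slots that follow slot $N_0+\dots+N_{i-1}$, and all results are output.
The total seed length is $O(\lambda)$.
Since $\sum_i(i+1)^22^{-i-1}=6$, the output length is
\[
\sum_i(N_i+f)\ell_i\le\frac{1+6\gamma}{1-\gamma}\,k+O(\lambda).
\]

\subsubsection{Analysis}
We decompose $\phi$ along a binary tree of successes and failures.
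A node with $x$ successes and $y$ failures carries a vector $\chi$ and a number $\mu\le1$.
They depend only on the seeds of the first $x+y$ slots, and satisfy
\begin{equation}
\|\chi\|\le\mu,\qquad M(Y|Z_{\le x+y})_\chi\le\mu\,2^{(\Delta_x+y\sigma)/2}.\label{e:inv}
\end{equation}
Here $Z_{\le x+y}$ is the output of those slots.
The root carries $\phi$ and $\mu=1$.
A node is a leaf if $x=N$ or $y=f$.

At any other node, the next slot contains the map of the phase to which step $x+1$ belongs.
Apply lemma \ref{l:step} to $\chi/\mu$, conditioned on the earlier output, and let $\Pi$ be the resulting list.
\begin{itemize}
\item The success child carries $\Pi\chi$ and $\mu$. It satisfies (\ref{e:inv}) by (b).
\item The failure child carries $\chi'=\chi-\Pi\chi$ and $\mu'=\max(\|\chi'\|,\delta\mu)$.
By the triangle inequality the bound on $M$ at most doubles, so (\ref{e:inv}) holds by the choice of $\sigma$.
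Over the new seed, $\rms\mu'\le2\delta\mu$.
\end{itemize}

There are at most $2^{N+f}$ leaves, and their vectors sum to $\phi$.
Let $\phi'$ be the sum over the leaves with $x=N$, and let $Z$ be the whole output. For large $\lambda$,
\begin{gather*}
\rms\|\phi-\phi'\|\le2^{N+f}(2\delta)^f\le\lambda^{-cf/2}\le2^{-\lambda},\\
M(Y|Z)_{\phi'}\le2^{k'/2},\qquad k'=D_I+O(\lambda).
\end{gather*}
If $\|\phi'\|>1$ we normalize it, which preserves both bounds.

Finally, we compress $Y$ once more with a fresh seed, for max-entropy $k'$ given $Z$.
If $k/\lambda^{283}\le C'\lambda$, then $k'=O(\lambda)$, and we append a polynomial hash of $O(\lambda)$ bits.
Otherwise $k'=O(k/\lambda^{283})$, and we append the output of lemma \ref{l:L}, which has $O(k/\lambda^2)\le\gamma k$ bits.
In both cases $Y$ is decoded with error $2^{-\Omega(\lambda)}$ on $\phi'$, and hence on $\phi$.
This proves theorem \ref{t:comp}.

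\section{Proof of Theorem \ref{t:main}}\label{a:main}

We first extract half of the entropy.

\begin{Lmm}\label{l:half}
There is a constant $C$ such that, for integers $\lambda\ge\log2n$ and $C\lambda\le k\le n$, there is an explicit random linear map $G$ from $n$ to $\lfloor k/2\rfloor$ bits, with seed length $O(\lambda)$, such that $H_{\min}(A|E)\ge k$ implies $\E\,d_1(G)\le2^{-\lambda}$.
\end{Lmm}

\subsection{Proof of lemma \ref{l:half}}
Let $\phi$ purify $\rho_{AE}$, with $B=E$.
Put $\eta=2^{-\Lambda}$ and $s=2\Lambda$, where $\Lambda$ is a large integer multiple of $\lambda$.

\subsubsection{Condensing the bit values}
Let $V=F(A)$, where $F$ is given by theorem \ref{t:comp} for max-entropy $k$, error $\eta^2$ and $\gamma=1/10$.
We show that $V$ has min-entropy almost $k$, even though $H_{\max}(A|E)$ may be much larger than $k$.

For each integer $k<h\le n$, let $\phi^{\rm hi}_h$ be given by (c) for the variable $A$.
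Put $\phi^{\rm hi}_k=\phi$ and $\phi^{\rm hi}_{n+1}=0$.
These two also satisfy (c), by (g) and by $M(A)\le2^{n/2}$.
Then $\phi=2\sum_{h=k}^n\chi_h$, where
\[
2\chi_h=\phi_h^{\rm hi}-\phi_{h+1}^{\rm hi}=\phi^{\rm lo}_{h+1}-\phi_h^{\rm lo}.
\]
Fix $h$. The vector $\chi=\chi_h$ satisfies
\[
\|\chi\|\le1,\quad M(A)\le2^{(h+1)/2},\quad\hit_\kappa(A)\le2^{(\kappa-h)/2}.
\]
By (b), an optimal $(h+1+s)$-list $\Pi$ for $A$ misses $\chi$ by at most $\eta$.

For the analysis only, let $W$ be a uniformly random linear function of $A$ with $w=h-k+3s+2$ bits.
Put $S_z=\sum_{a:W(a)=z}\Pi_a$ and $P_z=[S_z>2^{k-s}]$.
For each $a$ we have $\E\,S_{W(a)}\le1+2^{h+1+s-w}$.
Hence $\E\|P\Pi\chi\|^2\le2^{s-k}+2^{-s-1}\le\eta^2$, and (\ref{e:cut}) gives
\[
\rms\miss_k(A|W)_\chi\le4\eta .
\]
By (b) and theorem \ref{t:comp}, applied with side information $WE$, it follows that $\rms\err(A|WV)_\chi\le5\eta$.

Let $O_{a|z,v}$ be the decoding measurement.
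The projectors $[O_{a|W(a),v}\ge1/2]$ form a $(w+1)$-list for $A|V$, which misses $\chi$ by at most $\sqrt2\err(A|WV)$.
So $\rms\miss_{w+1}(A|V)_\chi\le8\eta$.
Put $\kappa=k-5s-3$, so that $\kappa+w+1+s=h-s$.
The second inequality of (f) gives $\E\hit_\kappa(V)_\chi^2\le10\eta$.

Since $\hit$ is a seminorm, summing over $h$ gives $\rms\hit_\kappa(V)_\phi=O(n\sqrt\eta)$.
By (g), $\phi$ is within root-mean-square distance $O(n\sqrt\eta)$ of a vector $\phi'$ with $H_{\min}(V|E)\ge k-O(\Lambda)$.

\subsubsection{Correcting the phase values}
Pad $V$ so that its length is $n_1=1.1k+O(\Lambda)$.
Consider the virtual PA scheme for the cq state of $V$ and $E$ defined by $\phi'$.
By lemma \ref{l:dual}, its phase has max-entropy at most $0.1k+O(\Lambda)$ given the ancilla.

Theorem \ref{t:comp}, with a fresh seed, provides a linear syndrome of $0.11k+O(\Lambda)$ bits from which the phase is decoded with average error $\eta^2$.
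For large $C$ this length is at most $n_1-\lfloor k/2\rfloor$.
Enlarge the row space of the syndrome map to exactly this dimension, which cannot increase the error.
Let $g$ be a surjective map having the result as a check matrix.
By lemma \ref{l:dual}, $\E\,d_1(g)\le4\eta$ on $\phi'$.

Returning to $\phi$ changes $d_1$ by at most $4\|\phi-\phi'\|$.
So $G=g\circ F$ has $\E\,d_1(G)=O(n\sqrt\eta)\le2^{-\lambda}$.

\subsection{Completion of the proof}
Let $\lambda$ be a large constant multiple of $\log(n/\varepsilon)$.
After $j$ bits have been extracted, the min-entropy of $A$ given these bits and $E$ is at least $k-j$.
While $j<m$ and $k-j\ge C\lambda$, apply lemma \ref{l:half} for entropy $k-j$ with a fresh seed.
Truncate the last output if the total would exceed $m$ bits.
There are $O(\log\frac{2k}{k-m+1})$ rounds.
Together they form a linear map $G_1$ to $m_1$ bits, and the triangle inequality gives $\E\,d_1(G_1)\le n2^{-\lambda}$.

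A linear map that is not surjective has $d_1\ge\Tr\rho$, whereas every map has $d_1\le2\Tr\rho$.
So we may replace each non-surjective value of $G_1$ by a fixed surjective map, at the cost of doubling the bound.

The number of missing bits is $m-m_1<C\lambda$.
Complete $K_1=G_1(A)$ to an invertible linear map $A\mapsto(K_1,A_2)$. Then
\[
H_{\min}(A_2|K_1E)\ge H_{\min}(A|E)-m_1 .
\]
Let $K_2$ be a polynomial hash of $A_2$ to $m-m_1$ bits, with $\theta=2^{-\lambda}$.
This takes $O(\lambda)$ further seed bits.
The map $G:A\mapsto(K_1,K_2)$ is linear and surjective for every seed.

Put $x=2^{m-H_{\min}(A|E)}\le1$.
Apply lemma \ref{l:T1} to $K_2$, with side information $K_1E$, and apply (\ref{e:fvg}) to $K_1$.
The triangle inequality for the purified distance then gives
\[
\sqrt{\E\,Q(G)}\le\sqrt{x+2^{-\lambda}}+\sqrt{2n\,2^{-\lambda}} .
\]
Hence $\E\,Q(G)\le x+\varepsilon$.
Together with $P^{\rm ph}\le Q$ from lemma \ref{l:T1}, this proves theorem \ref{t:main}.

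\begin{thebibliography}{99}
\bibitem{Renner} R. Renner, ``Security of quantum key distribution,'' Ph.D. thesis, ETH Zurich, 2005.
\bibitem{SP} P. W. Shor and J. Preskill, ``Simple proof of security of the BB84 quantum key distribution protocol,'' \emph{Phys. Rev. Lett.}, vol. 85, 2000.
\bibitem{T1} T. Tsurumaru, ``Leftover hashing from quantum error correction: Unifying the two approaches to the security proof of quantum key distribution,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, 2020.
\bibitem{TSSR} M. Tomamichel, C. Schaffner, A. Smith, and R. Renner, ``Leftover hashing against quantum side information,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{HT} M. Hayashi and T. Tsurumaru, ``More efficient privacy amplification with less random seeds via dual universal hash function,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016.
\bibitem{T2} T. Tsurumaru, ``Equivalence of three classical algorithms with quantum side information: Privacy amplification, error correction, and data compression,'' arXiv:2009.08823.
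\bibitem{DPVR} A. De, C. Portmann, T. Vidick, and R. Renner, ``Trevisan's extractor in the presence of quantum side information,'' \emph{SIAM J. Comput.}, vol. 41, 2012.
\bibitem{RT} J. Radhakrishnan and A. Ta-Shma, ``Bounds for dispersers, extractors, and depth-two superconcentrators,'' \emph{SIAM J. Discrete Math.}, vol. 13, 2000.
\bibitem{RegT} B. Regula and M. Tomamichel, ``Rethinking quantum smooth entropies: Tight one-shot analysis of quantum privacy amplification,'' arXiv:2603.04493.
\bibitem{RegC} B. Regula and H.-C. Cheng, ``Sharp one-shot bounds and optimal exponents of universal randomness extraction,'' arXiv:2611.33270.
\bibitem{GUV} V. Guruswami, C. Umans, and S. Vadhan, ``Unbalanced expanders and randomness extractors from Parvaresh-Vardy codes,'' \emph{J. ACM}, vol. 56, 2009.
\bibitem{Cher} M. Cheraghchi, ``Capacity achieving codes from randomness conductors,'' in \emph{Proc. IEEE ISIT}, 2009.
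\bibitem{BT} A. Ben-Aroya and A. Ta-Shma, ``Better short-seed quantum-proof extractors,'' arXiv:1004.3737.
\bibitem{CCVW} K.-M. Chung, G. Cohen, T. Vidick, and X. Wu, ``Quantum-proof extractors: Optimal up to constant factors,'' arXiv:1605.04194.
\bibitem{CW} K. Cheng and R. Wu, ``Matrix samplers and quantum-proof extractors: Their correspondence and almost-optimal constructions,'' arXiv:2610.37122.
\bibitem{DS} Z. Dvir and A. Shpilka, ``Towards dimension expanders over finite fields,'' \emph{Combinatorica}, vol. 31, 2011.
\bibitem{TUZ} A. Ta-Shma, C. Umans, and D. Zuckerman, ``Lossless condensers, unbalanced expanders, and extractors,'' \emph{Combinatorica}, vol. 27, 2007.
\bibitem{NW} N. Nisan and A. Wigderson, ``Hardness vs randomness,'' \emph{J. Comput. Syst. Sci.}, vol. 49, 1994.
\bibitem{KR} R. K\"onig and R. Renner, ``Sampling of min-entropy relative to quantum knowledge,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
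\bibitem{WZ} A. Wigderson and D. Zuckerman, ``Expanders that beat the eigenvalue bound: Explicit construction and applications,'' \emph{Combinatorica}, vol. 19, 1999.
\bibitem{Tom} M. Tomamichel, \emph{Quantum Information Processing with Finite Resources}. Springer, 2016.
\bibitem{Renes} J. M. Renes, ``Duality of channels and codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018.
\bibitem{RR} J. M. Renes and R. Renner, ``One-shot classical data compression with quantum side information and the distillation of common randomness or secret keys,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012.
\bibitem{GL} O. Goldreich and L. A. Levin, ``A hard-core predicate for all one-way functions,'' in \emph{Proc. ACM STOC}, 1989.
\bibitem{DR} N. Datta and R. Renner, ``Smooth entropies and the quantum information spectrum,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009.
\bibitem{HN} M. Hayashi and H. Nagaoka, ``General formulas for capacity of classical-quantum channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 49, 2003.
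\bibitem{AR} N. Alon and Y. Roichman, ``Random Cayley graphs and expanders,'' \emph{Random Struct. Algorithms}, vol. 5, 1994.
\end{thebibliography}

\end{document}
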